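# Memory versus Approximation for Vector Covering in Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

In vector covering, a list of vectors in $[0,1]^d$ is split into as many parts as possible, each summing to at least one in every coordinate. Alon, Azar, Csirik, Epstein, Sevastianov, Vestjens and Woeginger showed that the $d$ coordinate sums of the list determine the optimum up to an asymptotic factor $O(\log d)$. We determine how much more a streaming algorithm must remember in order to do better.

Fix $0<\gamma<1$. If an algorithm with $p$ passes and $S$ bits of memory estimates the optimum within the factor $(1-\gamma)\ln d$ on arbitrarily ordered lists, then $pS\ge\exp(d^{\gamma-o(1)})$. This bound is unconditional. It holds for randomized algorithms, for $0/1$ vectors, and with any additive error that depends only on $d$. It extends to streaming algorithms that write out a partition.

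Conversely, one deterministic pass with $\exp(d^{\gamma+o(1)})$ counters estimates the optimum within the same factor for arbitrary vectors, up to an additive error depending only on $d$ and $\gamma$. In particular, no streaming algorithm with $pS\le\exp(d^{o(1)})$ improves on the coordinate sums by more than a factor $1+o(1)$.

**Keywords.** Vector covering, disjoint set covers, streaming algorithm, lower bound, communication complexity.

## 1 Introduction

**Problem statement.** A collection of vectors in $[0,1]^d$ is a *unit cover* if its sum is at least one in each coordinate. For a list $X$, let $\mathrm{OPT}(X)$ be the largest number of disjoint unit covers in $X$, and let $q(X)$ be the smallest coordinate of the sum of $X$. For $0/1$ vectors, computing $\mathrm{OPT}(X)$ is the *disjoint set covers* problem.

Every approximation algorithm of Alon et al. [1] is analyzed against the bound $\mathrm{OPT}(X)\le q(X)$. Their Theorem 6.1 shows that this bound is off by an asymptotic factor of at most $(2+o(1))\ln d$. The randomized algorithm behind it needs very little information: it computes the $d$ coordinate sums, and then assigns each vector to a random bin. They ask whether the logarithmic factor can be beaten. We study how much information about $X$ an improvement requires.

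**Streaming algorithms.** An algorithm with $p$ *passes* and *memory* $S$ reads the list $p$ times in the given order, and keeps at most $S\ge1$ bits from one vector to the next. Its computation between readings is unrestricted. It has free access to a random string, and it may know the length of the list.

Such an algorithm is an *$(\alpha,\beta)$-estimator* if, on every list, its output $V$ satisfies
$$\mathrm{OPT}(X)/\alpha-\beta\ \le\ V\ \le\ \mathrm{OPT}(X) \tag{1}$$
with probability at least $2/3$. The factor $\alpha$ corresponds to the asymptotic worst case ratio $1/\alpha$ in [1].

We also consider algorithms that produce a solution. Such an algorithm assigns each vector once, at a moment when it is reading that vector, to one of the bins $1,\dots,|X|$. The assignment goes to a write-only output. The algorithm is an *$(\alpha,\beta)$-partitioner* if it covers at least $\mathrm{OPT}(X)/\alpha-\beta$ bins with probability at least $2/3$.

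**Known results.** A sharper tail estimate improves the factor in [1] to $(1+o(1))\ln d$. This is familiar from domatic partitions [13] and covering integer programs [7, 8].

Lower bounds for polynomial time rest on complexity assumptions. Feige, Halldórsson, Kortsarz and Srinivasan [13] exclude the factor $(1-\varepsilon)\ln d$ for the special case of domatic partitions, unless NP has slightly superpolynomial algorithms. Sandeep [18] proves NP-hardness of a factor $\Omega(\log d/\log\log d)$. Neither result bounds the information that is needed.

Cormode and Veselý [9] give streaming algorithms for bin packing, vector packing and vector scheduling. We know of no earlier trade-off between memory and approximation for vector covering or for disjoint set covers, even for one pass.

**New results.** The required memory is governed by the quantity $de^{-\alpha}$. Below, $c$ is an absolute constant, and $\alpha$ is at least a sufficiently large absolute constant.

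1. If $de^{-\alpha}\ge\alpha^c$, then for every $\beta$, every $(\alpha,\beta)$-estimator satisfies $\log(pS)\ge de^{-\alpha}/\alpha^c$. The hard lists consist of at most $(\beta+1)2^d$ vectors from $\{0,1\}^d$ (Theorem 5.1).
2. The same holds for partitioners, with $pS+d$ in place of $pS$ (Theorem 5.2).
3. There is a deterministic one-pass $(\alpha,\beta)$-estimator with $J$ counters, where $\beta=O(J^4)$ and
$$\log J=O\big(\log d+de^{-\alpha}\alpha^2(\alpha+\log\log d)\big).$$
For $0/1$ vectors the term $\log\log d$ disappears (Theorem 6.1).

For $\alpha=(1-\gamma)\ln d$, Results 1 and 3 meet at $\exp(d^{\gamma+o(1)})$. Thus randomization and additional passes do not improve the exponent $\gamma$ (Corollary 6.5). Result 1 also applies to constant $\alpha$. It shows that, when the dimension is part of the input, no constant factor can be reached on lists of length $n$ with $n^{o(1)}$ passes, $n^{o(1)}$ memory and constant additive error. Dimension $O(\log n)$ suffices for this.

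**Other related results.** Communication and streaming lower bounds are known for finding *one* small set cover; see Nisan [17], Assadi [2], and Assadi and Sundaresan [4]. Hiding one small cover is of no use here, since changing $k$ vectors changes $\mathrm{OPT}$ by at most $k$. We have to hide a partition of almost the whole list into small covers, and no part of it may be easy to find, even after exponentially many passes. For multi-pass lower bounds on other estimation problems, see [3, 11].

Our source of hardness is the two-party collision problem of Göös and Jain [14]. We express a collision as a four-cycle of equality tests in which each vertex is known to one player. We then amplify the gap with the multi-prover scheme and the partition systems of Feige [12]. The resulting kind of gap, many disjoint covers versus no small cover, is the one used in [13].

Ordinary parallel repetition would create vectors that neither player can compute. We therefore repeat over independent instances, and order the list so that a hybrid argument applies to each of them. The analysis of the repetition by counting four-cycles follows an old idea for free games [6].

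Result 3 combines the random assignment of [1] with a repair step, and groups small vectors by their direction as in [5]. The shape of our trade-off resembles the conditional trade-off between running time and approximation for set cover [10, 16].

**Organization of the paper.** Section 2 fixes notation. Section 3 treats an auxiliary communication problem, and Section 4 turns its instances into lists of vectors. Section 5 proves the lower bounds, and Section 6 gives the algorithm. Section 7 lists open questions.

## 2 Notation

We write $[n]=\{1,\dots,n\}$. The sum of the $i$-th coordinates of a list $X$ is $D_i(X)$, so that $q(X)=\min_iD_i(X)$. The symbols $\log$ and $\ln$ denote binary and natural logarithms.

Communication protocols have two players, Alice and Bob. Randomized protocols use public coins and err with probability at most $1/3$, unless stated otherwise. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, except in Corollary 6.5.

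## 3 An Auxiliary Problem: Detecting Twins

We use the following published result.

**Proposition 3.1** *(Göös and Jain [14, Theorem 1]) Let $N$ be a power of $16$. Alice holds $f:[N]\to[\sqrt N]$ and Bob holds $g:[N]\to[\sqrt N]$. They are promised that $i\mapsto(f(i),g(i))$ is either one-to-one or two-to-one. Deciding which case holds takes $\Omega(N^{1/12})$ bits of randomized communication.* ■

We need a version in which the two members of a collision have different colors. Fix $0<\eta<1$, and put
$$h=2\lceil\log(10/\eta)\rceil,\qquad M=N^h,\qquad W=[M].$$

An *instance* consists of a coloring $\sigma:W\to\{0,1\}$ and two functions $f,g:W\to W$. Alice knows $\sigma$ and $f$, and Bob knows $\sigma$ and $g$. A pair $(w^0,w^1)$ is a pair of *twins* if
$$\sigma(w^0)=0,\qquad\sigma(w^1)=1,\qquad f(w^0)=f(w^1),\qquad g(w^0)=g(w^1).$$
The instance is *positive* if it has at least $(1-\eta)M/2$ disjoint pairs of twins. It is *negative* if it has no twins.

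**Lemma 3.2** *Distinguishing positive from negative instances takes $\Omega(N^{1/12})$ bits of randomized communication.*

**Proof.** Take an input of Proposition 3.1 and identify $W$ with $[N]^h$. The players apply their functions componentwise, regarding the values as elements of $W$. They choose $\sigma$ uniformly at random with public coins. (Random splitting is the usual way to pass from collision to set equality; cf. [15].)

A one-to-one input always gives a negative instance. For a two-to-one input, $W$ falls into classes of size $2^h$ on which both functions are constant. A class whose two colors differ in number by $\Delta$ contains $(2^h-\Delta)/2$ disjoint pairs of twins, and $\mathbb E\Delta\le2^{h/2}$. The sum of these differences therefore has expectation at most $2^{-h/2}M\le\eta M/10$. By Markov's inequality, the instance is positive with probability at least $9/10$.

A protocol for our problem, repeated a constant number of times to get error $1/10$, thus solves the problem of Proposition 3.1. ■

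The next lemma lets us use several instances at once, although only one of them is split between the players at a time.

**Lemma 3.3** *Consider a randomized test on $m$-tuples of instances with the following two properties.*

*(i) For some number $a$, it accepts with probability at least $a+1/3$ if all instances are positive, and with probability at most $a$ if all are negative.*

*(ii) For every $j$, the players can carry out the test with $C\ge1$ bits of communication if the $j$-th instance is split between them and all others are known to both.*

*Then $m^2C=\Omega(N^{1/12})$.*

**Proof.** Let $\mu$ be any distribution on instances that are positive or negative. We give a protocol of cost at most $C$ that is correct under $\mu$ with probability at least $1/2+1/(12m)$.

Let $\theta$ be the probability of a positive instance. If $|\theta-1/2|\ge1/(12m)$, a constant answer suffices. Otherwise, let $\mu_+$ and $\mu_-$ be the two conditional distributions. The players choose $j\in[m]$ uniformly and put their input in position $j$. With public coins, they fill the earlier positions independently from $\mu_+$ and the later ones from $\mu_-$. Then they run the test.

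Let $a_\pm$ be the acceptance probability when their input is drawn from $\mu_\pm$. The average over $j$ telescopes, so (i) gives $a_+-a_-\ge1/(3m)$. The success probability is
$$\theta a_++(1-\theta)(1-a_-)=\frac12+\frac{a_+-a_-}2+\Big(\theta-\frac12\Big)(a_++a_--1)\ \ge\ \frac12+\frac1{12m}.$$

By the minimax principle [19], one randomized protocol of cost $C$ has this success probability on every positive or negative instance. We take the majority of $O(m^2)$ repetitions and apply Lemma 3.2. ■

Finally, we express twins by four equality tests. For $u,v\in\{0,1\}$ and $w\in W$, define
$$\lambda^{uv}(w)=\begin{cases}w&\text{if }u=v,\\ f(w)&\text{if }(u,v)=(0,1),\\ g(w)&\text{if }(u,v)=(1,0).\end{cases}$$

**Observation 3.4** *(a) If $(w^0,w^1)$ are twins, then $\lambda^{uv}(w^u)=\lambda^{uv}(w^v)$ for all $u,v$.*

*(b) Suppose that $\sigma(a^u)=u$, $\sigma(b^v)=v$ and $\lambda^{uv}(a^u)=\lambda^{uv}(b^v)$ for all $u,v\in\{0,1\}$. Then $(a^0,a^1)$ are twins.*

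**Proof.** Part (a) is immediate. In (b), the tests with $u=v$ give $a^0=b^0$ and $a^1=b^1$. The other two then give $f(a^0)=f(a^1)$ and $g(a^1)=g(a^0)$. ■

## 4 From Twins to Unit Covers

In this section we build a list of $0/1$ vectors from $m$ instances. Let $t$ be a sufficiently large integer, and set
$$m=4\lceil100\log t\rceil,\qquad K=2^m,\qquad\eta=\frac1{mt}.$$
Then $t^{400}\le K\le16t^{400}$. Given $N$, the value $\eta$ determines $h$, $M$ and $W$ as in Section 3. Put
$$U=(M/2)^m,\qquad b=\big\lceil e^{t+2}t^2\ln(2tM^m)\big\rceil.$$

Fix words $\chi_1,\dots,\chi_t\in\{0,1\}^m$ at pairwise Hamming distance at least $m/4$. They exist because two random words violate this condition with probability at most $e^{-m/8}<t^{-2}$. We also need a partition system in the sense of [12].

**Lemma 4.1** *There are partitions $[b]=P(\lambda,1)\cup\dots\cup P(\lambda,t)$, one for each label $\lambda\in W^m$, such that no family of at most $t^2$ parts with pairwise different labels covers $[b]$.*

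**Proof.** For every label, put every element into an independent uniformly random part. A fixed family misses a given element with probability at least $(1-1/t)^{t^2}\ge e^{-t-2}$. So it covers $[b]$ with probability at most $\exp(-be^{-t-2})\le(2tM^m)^{-t^2}$. There are at most $(tM^m+1)^{t^2}$ families, and the union bound applies. ■

Now let instances $(\sigma_j,f_j,g_j)$, $j\in[m]$, be given, with associated maps $\lambda_j^{uv}$.

**Coordinates.** There are $K^2$ *blocks* of $b$ coordinates each. A block is indexed by a sequence $E=(E_1,\dots,E_m)$ of pairs $E_j=(E_j(0),E_j(1))\in\{0,1\}^2$. For $\ell\in[t]$, the word $\chi_\ell$ selects one bit from each pair:
$$\pi_\ell(E)=\big(E_j(\chi_\ell(j))\big)_{j\in[m]}\in\{0,1\}^m.$$

**Items.** For $a\in W^m$, write
$$\sigma(a)=(\sigma_j(a_j))_{j\in[m]},\qquad\lambda_E(a)=\big(\lambda_j^{E_j}(a_j)\big)_{j\in[m]}.$$
There is one item for each pair $(\ell,a)\in[t]\times W^m$, which makes $tM^m=tKU$ items.

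The item $(\ell,a)$ is *active* in block $E$ if $\sigma(a)=\pi_\ell(E)$. In that case its *label* there is $\lambda_E(a)$, and its restriction to the block is the indicator vector of $P(\lambda_E(a),\ell)$. In all other blocks it is zero. Every item is active in exactly $K$ blocks.

**Order.** The *type* of $(\ell,a)$ is the word $\sigma(a)\oplus\chi_\ell$. For an integer $R\ge1$, the list $X_R$ contains $R$ copies of every item. It is sorted by type, and within a type by $(\ell,a)$. So it consists of $K$ *segments*, one for each type.

**Lemma 4.2** *Suppose that the $j$-th instance is split between the players and all others are known to both. Then each segment of $X_R$ can be computed by one player alone.*

**Proof.** Both players know all colorings, and hence the types of all items. If $(\ell,a)$ is active in $E$, then $E_j(\chi_\ell(j))=\sigma_j(a_j)$.

If the $j$-th bit of the type is $0$, this excludes $E_j=(1,0)$. The vector then does not depend on $g_j$, so Alice knows it. If that bit is $1$, then $E_j=(0,1)$ is excluded, and Bob knows the vector. ■

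**Lemma 4.3** *If all instances are positive, then $\mathrm{OPT}(X_R)\ge(1-1/t)RU$.*

**Proof.** Choose twins $(w_j^0,w_j^1)$ in every instance. Take all items $(\ell,a)$ with $\ell\in[t]$ and $a\in\prod_j\{w_j^0,w_j^1\}$. We claim that they form a unit cover.

Fix a block $E$. For each $\ell$, the item with $a_j=w_j^{E_j(\chi_\ell(j))}$ for all $j$ is active in $E$. By Observation 3.4(a), its label does not depend on $\ell$. These $t$ items therefore supply all parts of one partition of the block.

Choosing the twins from fixed families of disjoint pairs gives disjoint covers. Their number is at least $((1-\eta)M/2)^m\ge(1-1/t)U$, and each occurs $R$ times. ■

For negative instances, we first show that items with different indices $\ell$ seldom agree on a label. A *strategy* is a partial map $\varphi:\{0,1\}^m\to W^m$ with $\sigma(\varphi(u))=u$ wherever it is defined.

**Lemma 4.4** *Let all instances be negative, let $\ell\ne\ell'$, and let $\varphi,\psi$ be strategies. Call a block $E$ successful if $\varphi(\pi_\ell(E))$ and $\psi(\pi_{\ell'}(E))$ are both defined and have the same image under $\lambda_E$. Then at most $t^{-10}K^2$ blocks are successful.*

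**Proof.** Let $T$ be the set of positions in which $\chi_\ell$ and $\chi_{\ell'}$ differ, so $|T|\ge m/4$. Fix $E_j$ for all $j\notin T$. The remaining choices of $E$ correspond bijectively to the pairs $(u,v)\in\{0,1\}^T\times\{0,1\}^T$, where $u$ and $v$ are the restrictions of $\pi_\ell(E)$ and $\pi_{\ell'}(E)$ to $T$. The value of $\varphi$ depends only on $u$, and that of $\psi$ only on $v$.

Let $\delta$ be the fraction of successful pairs. Choose $u,u',v,v'$ independently and uniformly. By two applications of the Cauchy–Schwarz inequality, the pairs $(u,v)$, $(u,v')$, $(u',v)$, $(u',v')$ are all successful with probability at least $\delta^4$.

Suppose that this happens, and that $u_j\ne u_j'$ and $v_j\ne v_j'$ for some $j\in T$. By symmetry, assume $\chi_\ell(j)=0$ and $\chi_{\ell'}(j)=1$. In the four blocks, $E_j$ takes all four possible values. The $j$-th entries of the two values of $\varphi$ and the two values of $\psi$ thus satisfy the hypothesis of Observation 3.4(b). This gives twins in the $j$-th instance, a contradiction.

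The probability that no such $j$ exists is $(3/4)^{|T|}$. Hence $\delta\le(3/4)^{m/16}\le t^{-10}$. Averaging over the fixed pairs $E_j$ completes the proof. ■

**Lemma 4.5** *If all instances are negative, then $\mathrm{OPT}(X_R)\le RU/(t-2)$.*

**Proof.** The list has $RtKU$ vectors, so it suffices to show that every unit cover $C$ has at least $(t-2)tK$ items. We may assume that $C$ has no repeated items and that $|C|<t^2K$.

Put $C_{\ell,u}=\{a:(\ell,a)\in C,\ \sigma(a)=u\}$. Fewer than $K/t$ of these sets have more than $t^3$ elements. Call a block $E$ *crowded* if $|C_{\ell,\pi_\ell(E)}|>t^3$ for some $\ell$. Each large set makes $K$ blocks crowded, so fewer than $K^2/t$ blocks are crowded.

For $\ell<\ell'$, say that an uncrowded block has an *$(\ell,\ell')$-agreement* if two items $(\ell,a)$ and $(\ell',a')$ of $C$ are active in it with the same label. Choose $\varphi(u)$ uniformly from $C_{\ell,u}$ and $\psi(v)$ uniformly from $C_{\ell',v}$, independently, whenever these sets are nonempty. A block with an $(\ell,\ell')$-agreement is then successful with probability at least $t^{-6}$. By Lemma 4.4, there are at most $t^{-4}K^2$ such blocks. Summing over all pairs $\ell<\ell'$ gives at most $K^2/t$ blocks with an agreement.

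At least $(1-2/t)K^2$ blocks remain. In each of them, the distinct parts supplied by $C$ have distinct labels and cover the block. By Lemma 4.1, more than $t^2$ items of $C$ are active there. Since every item is active in $K$ blocks,
$$K|C|\ \ge\ (1-2/t)K^2t^2.$$
This is the required bound. ■

## 5 A Lower Bound for Streaming Algorithms

We now combine the two preceding sections. We make no attempt to optimize the constant $c$.

**Theorem 5.1** *There are absolute constants $\alpha_0$ and $c$ with the following property. Let $\alpha\ge\alpha_0$, $de^{-\alpha}\ge\alpha^c$ and $\beta\ge0$. Then there is an $n\le(\beta+1)2^d$ such that every $(\alpha,\beta)$-estimator for lists of $n$ vectors in $\{0,1\}^d$, with $p$ passes and memory $S$, satisfies*
$$\log(pS)\ \ge\ de^{-\alpha}/\alpha^c.$$

**Proof.** Take $c=806$, $t=\lceil\alpha\rceil+4$ and $R=\lfloor\beta\rfloor+1$. Since $m$ and $h$ are $O(\log t)$, the construction of Section 4 uses
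$$K^2b\ \le\ e^tt^{803}\log N$$
coordinates when $t$ is large.

Put $z=de^{-t}t^{-803}$. For large $\alpha_0$ we have $z\ge de^{-\alpha}\alpha^{-804}\ge\alpha^2$. Let $N$ be the largest power of $16$ with $\log N\le z$. Then $K^2b\le d$, and we give every vector the entry $1$ in all unused coordinates. The definition of $b$ gives $tM^m\le2^b\le2^d$. So the length $n=RtM^m$ of $X_R$ is at most $(\beta+1)2^d$.

We have $\alpha\le t-4$, $\beta<R$ and $U\ge K\ge2t^2$. If all instances are positive, Lemma 4.3 therefore yields
$$\frac{\mathrm{OPT}(X_R)}\alpha-\beta\ \ge\ \frac{(t-1)RU}{t(t-4)}-R\ \ge\ \frac{RU}{t-3}-R\ \ge\ \frac{RU}{t-2}+\frac{RU}{2t^2}. \tag{2}$$

Consider the test that runs the estimator on $X_R$ and accepts if $V>RU/(t-2)$. By (1), (2) and Lemma 4.5, it has property (i) of Lemma 3.3 with $a=1/3$.

By Lemma 4.2, the players can simulate the test by handing over the memory at the end of every segment. So property (ii) holds with $C=KpS+1$. Lemma 3.3 now gives
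$$\log(pS)\ \ge\ \frac{\log N}{12}-O(\log t)\ \ge\ \frac z{13}\ \ge\ \frac{de^{-\alpha}}{\alpha^c}, \tag{3}$$
where we used $\log N>z-4$ and $z\ge\alpha^2$. ■

A partitioner need not know how many bins it has covered. The players can nevertheless estimate this number by sampling.

**Theorem 5.2** *Under the assumptions of Theorem 5.1, and for the same $n$, every $(\alpha,\beta)$-partitioner satisfies $\log(pS+d)\ge de^{-\alpha}/\alpha^c$.*

**Proof.** We keep all parameters. With public coins, mark each of the $n=RtKU$ bins independently with probability $\rho=t^7/(RU)\le1$. The test rejects if more than $100t^8K$ bins are marked, which has probability at most $1/100$. Otherwise it runs the partitioner. It accepts if the number of covered marked bins exceeds
$$\rho\Big(\frac{RU}{t-2}+\frac{RU}{4t^2}\Big).$$

In any fixed set of at most $RU$ bins, the number of marked bins has variance at most $t^7$. By Chebyshev's inequality, it deviates from its mean by $\rho RU/(4t^2)=t^5/4$ or more with probability at most $16/t^3\le1/100$.

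The marks are independent of the partitioner. If all instances are negative, Lemma 4.5 shows that the test accepts with probability at most $1/100$. If all are positive, then with probability at least $2/3$ the number of covered bins reaches the right side of (2). We apply the deviation bound to a smallest set of covered bins that reaches this number. The test then accepts with probability at least $2/3-2/100$.

During the simulation, each player records which coordinates of the marked bins are covered by the vectors of his or her own segments. Alice sends her record once, at the end. The total cost is $O(t^8K(pS+d))$. Lemma 3.3 gives (3) with $pS+d$ in place of $pS$. ■

## 6 A One-pass Algorithm with Nearly Matching Memory

A random assignment with average load about $\alpha$ leaves roughly $de^{-\alpha}$ coordinates of a bin uncovered, up to factors polynomial in $\alpha$. To decide whether such bins can be repaired, it is enough to know the projections of the list onto small sets of coordinates. The algorithm stores a rounded version of each projection.

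**Theorem 6.1** *For $d\ge2$ and $\alpha\ge105$, there is a deterministic one-pass $(\alpha,8J^4+1)$-estimator for lists in $[0,1]^d$ that keeps $J$ counters, where*
$$\log J=O\big(\log d+de^{-\alpha}\alpha^2(\alpha+\log\log d)\big).$$
*For $0/1$ vectors, the term $\log\log d$ can be omitted. For $n$ vectors whose entries are multiples of $2^{-L}$, each counter takes $O(L+\log(n+1))$ bits.*

The notation of this section is independent of Sections 3–5. Put
$$t=\alpha-35,\qquad k=\lfloor t^2e^{1-t}d\rfloor.$$
Let $\tau$ be the power of two with $1/(64d)<\tau\le1/(32d)$. Let $G$ consist of $0$ and the powers of two in $[\tau^4,1]$. Let $\mathcal A$ be the family of nonempty subsets of $[d]$ with at most $k$ elements.

**The counters.** Fix $A\in\mathcal A$ and a vector $x$ that is nonzero on $A$. Other vectors are ignored for this $A$. The *weight* $\omega$ of $x$ is the largest power of two not exceeding $\min\{1,\max_{i\in A}x_i/\tau\}$. Its *shape* $s\in G^A$ is obtained by rounding each $x_i/\omega$ down to an element of $G$. For all $i\in A$,
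$$\omega s_i\le x_i\le2\omega s_i+\tau^4\omega,\qquad\text{and}\qquad s_i\le\tau\ \text{ whenever }\omega<1. \tag{4}$$
The second statement holds because $\omega<1$ implies $x_i/\omega<2\tau$.

The algorithm keeps the sums $D_i(X)$. For every $A\in\mathcal A$ and every shape $s$, it also keeps the total weight $H_A(s)$ of the vectors of that shape. Each vector contributes a number in $[0,1]$ to each counter.

**The estimate.** A *configuration* for $A$ is a vector $z=(z_s)_s$ of non-negative integers with $\sum_sz_ss_i\ge1$ for all $i\in A$. Define
$$\nu_A=\max\Big\{\sum_zy_z\ :\ y\ge0,\ \ \sum_zy_zz_s\le H_A(s)\text{ for all }s\Big\}. \tag{5}$$
Only the finitely many minimal configurations are needed in this linear program.

Write $q=q(X)$, and call coordinate $i$ *light* if $D_i(X)\le dq$. Let $\mathcal A'$ consist of the members of $\mathcal A$ all of whose coordinates are light. Put
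$$Q=\min\big(\{q\}\cup\{32\nu_A:A\in\mathcal A'\}\big).$$
The output is $V=Q/\alpha-8J^4$.

**Lemma 6.2** $Q\ge\mathrm{OPT}(X)-1$.

**Proof.** We have $q\ge\mathrm{OPT}(X)$, so it remains to consider $A\in\mathcal A'$. The total weight of $X$ with respect to $A$ is at most $\sum_{i\in A}D_i(X)/\tau\le d^2q/\tau$.

In an optimal solution, call a cover *good* if its weight is at most $\tau^{-4}/2$. The number of other covers is at most $2\tau^3d^2q\le q/(2d)$. The proof of Theorem 8.3 in [1] shows that $\mathrm{OPT}(X)\ge\lfloor q/d\rfloor$ for $d\ge2$. Hence at least $(\mathrm{OPT}(X)-1)/2$ covers are good.

Let $C$ be a good cover. Select each of its vectors independently, with probability equal to its weight. For $i\in A$, let $Y_i$ be the sum of the $i$-th entries of the selected shapes. By (4), $\mathbb EY_i\ge1/4$. Vectors of weight one contribute no variance, so (4) also gives $\operatorname{Var}Y_i\le\tau\,\mathbb EY_i$. By Chebyshev's inequality,
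$$\Pr[Y_i<1/8]\ \le\ 4\tau/\mathbb EY_i\ \le\ 16\tau\ \le\ 1/(2d).$$

Let $Z_C$ be eight times the vector that counts the selected vectors of each shape. It is a configuration with probability at least $1/2$. For each configuration $z$, set
$$y_z=\frac18\sum_{C\text{ good}}\Pr[Z_C=z].$$
The $s$-th entry of $\mathbb EZ_C/8$ is the weight of shape $s$ in $C$, so $y$ is feasible for (5). Its value is at least $(\mathrm{OPT}(X)-1)/32$. ■

For the opposite inequality, we use a standard rounding fact in the spirit of Proposition 8.1 in [1].

**Observation 6.3** *Let $\theta_1,\dots,\theta_r\ge0$ have sum one. Every list has $r$ disjoint sublists such that each counter of the $j$-th sublist is at least $\theta_j$ times the corresponding counter of the list, minus $rJ$.*

**Proof.** Consider the fractional assignments of the $n$ vectors to $r$ sublists that divide all counters in exactly these proportions. They form a nonempty polytope, given by non-negativity constraints and $n+rJ$ equations. A vertex has at most $n+rJ$ nonzero variables, so it splits at most $rJ$ vectors. Discard those vectors. ■

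**Lemma 6.4** $\mathrm{OPT}(X)\ge Q/\alpha-8J^4$.

**Proof.** Put $F=\lfloor Q/(t+32)\rfloor-2J$. If $F\le0$, the claim is trivial. Otherwise let $\rho=32/(t+32)$. Use Observation 6.3 to split $X$ into a main list $X_0$ and a reserve $Y$, in the proportions $1-\rho$ and $\rho$.

Assign the vectors of $X_0$ independently and uniformly to $F$ bins. The expected load of a bin is at least $t$ in every coordinate. It is at least $dt$ in every coordinate that is not light. A sum $\Psi$ of independent $[0,1]$-valued variables with mean $\mu\ge1$ satisfies the Chernoff bound
$$\Pr[\Psi\le1]\le\mu e^{1-\mu},$$
and the right side decreases in $\mu$.

A bin therefore has at most $dte^{1-t}<(k+1)/t$ uncovered coordinates in expectation. It has more than $k$ of them with probability at most $1/t$. The probability that it has an uncovered coordinate that is not light is at most $d\cdot dte^{1-dt}\le1/t$. So we can fix an assignment in which, for at least $(1-2/t)F$ bins, the set of uncovered coordinates is empty or belongs to $\mathcal A'$.

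For $A\in\mathcal A'$, let $F_A$ be the number of bins whose set of uncovered coordinates is $A$. Split the reserve into lists $Y_A$ in the proportions $F_A/F$, and a remainder. This uses at most $J$ sublists. Since $\rho\nu_A\ge Q/(t+32)\ge F$, the weight of shape $s$ in $Y_A$ is at least
$$\frac{F_A}F\big(\rho H_A(s)-2J\big)-J^2\ \ge\ \frac{F_A}{\nu_A}H_A(s)-3J^2. \tag{6}$$

Sort the vectors of shape $s$ in $Y_A$ by non-increasing weight. The weights are powers of two not exceeding one, so their partial sums hit every integer up to the total. Hence these vectors form *bundles* of weight exactly one, with less than one unit of weight left over. By (4), the sum of a bundle is at least $s$ on $A$.

Take a basic optimal solution of (5), which has at most $J$ nonzero variables. Multiply it by $F_A/\nu_A$ and round down. This gives at least $F_A-J$ configurations, counted with multiplicity. By (6), their demand for any shape exceeds the supply of bundles by at most $3J^2+1$. Discard at most that many configurations for each shape. At least $F_A-5J^3$ configurations remain, and they can be realized by disjoint sets of bundles. Each of them completes one bin whose uncovered set is $A$.

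Summing over $A$, we obtain
$$\mathrm{OPT}(X)\ \ge\ \Big(1-\frac2t\Big)F-5J^4\ \ge\ \frac{t-2}{t(t+32)}\,Q-8J^4.$$
Finally, $(t-2)(t+35)\ge t(t+32)$ because $t\ge70$. ■

**Proof of Theorem 6.1.** Lemmas 6.2 and 6.4 give (1) with $\beta=8J^4+1$.

If $k=0$, then $J=d$. Otherwise $k\ge t^2e^{1-t}d/2$, and so $|\mathcal A|\le(ed/k)^k\le e^{tk}$. Hence
$$J\le d+e^{tk}|G|^k,\qquad |G|=O(\log d),\qquad k=O(de^{-\alpha}\alpha^2).$$
For $0/1$ vectors, only shapes in $\{0,1\}^A$ occur, so $|G|$ can be replaced by $2$.

If all entries are multiples of $2^{-L}$, so are all weights. No counter exceeds $n$, which gives the bound on the number of bits. ■

For a suitable $\alpha=\ln d+2\ln\ln d+O(1)$ we have $k=0$. The algorithm then uses only the coordinate sums, and we recover the sharpened form of the estimate in [1].

To compare the two bounds directly, we fix a range of inputs to which both apply.

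**Corollary 6.5** *Consider $(\alpha,2^d)$-estimators for lists of at most $8^d$ vectors in $[0,1]^d$ whose entries are multiples of $2^{-d}$. Let $d\to\infty$.*

*(a) For fixed $0<\gamma<1$ and $\alpha=(1-\gamma)\ln d$, the least possible value of $pS$ is $\exp(d^{\gamma+o(1)})$. One deterministic pass achieves this bound.*

*(b) If $pS\le\exp(d^{o(1)})$, then $\alpha\ge(1-o(1))\ln d$. If $pS$ is polynomial in $d$, then $\alpha\ge\ln d-O(\ln\ln d)$. The coordinate sums alone achieve $\alpha=\ln d+O(\ln\ln d)$.*

**Proof.** In (a) we have $de^{-\alpha}=d^\gamma$. The lists of Theorem 5.1 have length at most $(2^d+1)2^d\le8^d$. The counters of Theorem 6.1 take $O(d)$ bits each, and its additive error is below $2^d$ for large $d$. The two theorems give (a).

An estimator remains valid when $\alpha$ is increased, so the first claim of (b) follows from (a). For $\alpha=\ln d-(c+2)\ln\ln d$, Theorem 5.1 gives $\log(pS)\ge\ln^2d$, which proves the second claim. The third is the case $k=0$. ■

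## 7 Discussion

Among streaming algorithms with $pS\le\exp(d^{o(1)})$, the statistic $q(X)$ used in [1] is optimal up to lower order terms. Beyond that range, lowering $\alpha$ by one multiplies the logarithm of the required memory by roughly $e$. We close with three questions.

(Q1) For constant $\alpha$ and real entries, our bounds on the logarithm of the memory differ by a factor $O(\log\log d)$. It comes from rounding entries to powers of two. Is it necessary?

(Q2) Theorem 6.1 estimates the optimum but does not produce a partition, because the repair step must know the uncovered coordinates of every bin. Can a partitioner with few passes match Theorem 5.2?

(Q3) Theorem 6.1 reaches the factor $105$ with a number of counters that depends only on $d$. What is the smallest factor with this property? Our lower bound does not address this question, since a list of $0/1$ vectors is described exactly by $2^d$ counters.
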